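# Top Rank Optimization: The Optimal Trade-off between Time and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy at the top of a bipartite ranking is commonly measured by the fraction of positive instances scored above every negative instance. Fast methods such as TopPush minimize a convex surrogate of this quantity, and they can put nothing at the top even when some linear ranker puts almost every positive there. We determine how much an efficient method can achieve. Suppose a linear ranker puts a fraction $p$ of the positives at the top with margin $\gamma$. We show that running TopPush on random Gaussian caps of the positives, a method we call CapPush, achieves a fraction $p^{O(1/\gamma)}$ in polynomial time. More generally, for $p\le 1/2$ and $1\le A\le 1/\gamma$, it achieves $p^{O(A)}$ with $p^{-O(1/(A\gamma^2))}$ trials, each taking time linear in the number of instances. Under the randomized Exponential Time Hypothesis, we prove that this whole trade-off is optimal for linear rankers, up to an arbitrarily small power of $1/\gamma$ in the exponent.

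## 1 Introduction

In bipartite ranking, a scoring function is learned from positive and negative instances, and often only the head of the resulting list is used. This has led to the criterion of *positives at the top*: the fraction of positives scored above all negatives [2, 10, 29]. Li, Jin and Zhou [22] showed that a convex surrogate of this criterion can be minimized by iterations whose cost is linear in the sample size. The guarantee for their algorithm, TopPush, is stated in terms of the surrogate loss. It leaves open how many positives an efficient algorithm can put at the top, compared with the best linear ranker.

Earlier work on this question falls into three groups. Let the best linear ranker with margin $\gamma$ put a fraction $p$ of the positives at the top.

The first group uses convex surrogates. They are fast, but they tolerate only a fraction $1-p=O(\gamma)$ of outlying instances [6], and beyond that TopPush may return the zero vector [1].

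The second group searches exhaustively. For classification error this takes time $2^{\tilde O(1/\gamma^2)}$ [7, 11], which is essentially necessary for a constant-factor approximation [11, 25]. These results do not say what fraction can be put at the top in less time. Without a margin or a lower bound on $p$, the problem is as hard to approximate as independent set [4].

The third group gives up linear rankers. Reliable learning [18, 19] and the learning of polyhedra with a margin [21] use polynomials. The recent algorithms of Alman, Patel and Servedio [3] and of Patel and Vempala [28] learn combinations of halfspaces in time exponential in about the square root of the dimension.

In this paper we settle the question for linear rankers, up to small powers of $1/\gamma$ in the exponents. We give an algorithm, CapPush, that for $p\le1/2$ and $1\le A\le1/\gamma$ has

$$
\text{fraction at the top } p^{O(A)},\qquad \text{running time } p^{-O(1/(A\gamma^2))}\cdot(m+n)d/\gamma^2 .
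$$

Here $m$ and $n$ count the positives and negatives, and $d$ is the dimension. The two exponents multiply to $O(1/\gamma^2)$, and neither depends on $m$, $n$ or $d$. It follows that $p^{O(1/\gamma)}$ is achievable in polynomial time, whereas exhaustive search leads to an exponent of about $1/\gamma^2$. Our main result is a matching conditional lower bound along the entire curve. In particular, the best fraction that polynomial time can guarantee at $p=1/2$ is $2^{-\gamma^{-1+o(1)}}$.

Section 2 defines the problem and shows where surrogates fail. Section 3 presents CapPush, its guarantee and the lower bound. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Bipartite Ranking: Surrogate Loss vs Positives at the Top

A sample $S$ consists of positives $x_1^+,\dots,x_m^+$ and negatives $x_1^-,\dots,x_n^-$ in the unit ball of $\mathbb R^d$. For $w\in\mathbb R^d$, write

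$$
\theta(w)=\max_{1\le j\le n}w^\top x_j^-,\qquad M_i(w)=w^\top x_i^+-\theta(w).
$$

The $i$-th positive is *at the top* if $M_i(w)>0$. For $\gamma\in(0,1]$, our objective and benchmark are

$$
\mathrm{Top}(w)=\frac{|\{i:M_i(w)>0\}|}{m},\qquad
\mathrm{Opt}_\gamma=\max_{\|w\|\le1}\frac{|\{i:M_i(w)\ge\gamma\}|}{m}.
$$

Only the benchmark is required to have a margin. Nothing is assumed about the positives that it misses.

TopPush chooses a convex non-decreasing loss $\ell$ and a parameter $\lambda>0$, and solves

$$
\min_w\ \frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\ell\big(-M_i(w)\big). \tag{1}
$$

The following instance of an observation in [1] shows the limit of this approach.

**Proposition 1.** *Let $1/\gamma$ be an integer. There is a sample with $\mathrm{Opt}_\gamma\ge1-\gamma$ on which $w=0$ is the only minimizer of (1), for every convex $\ell$ and every $\lambda>0$.*

The proof is in Section 4.1. The cause is that a few positives with very low scores outweigh all the others. This suggests solving (1) on a subset of the positives in which such instances are rare.

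## 3 CapPush for Optimizing Top Accuracy

We first describe the subsets and the algorithm, then its accuracy and cost, and finally the lower bound. Running times of algorithms count arithmetic operations and Gaussian draws.

### 3.1 Localized Formulation

For a nonempty set $I\subseteq\{1,\dots,m\}$, define

$$
F_I(w)=\frac1{|I|}\sum_{i\in I}\xi_i(w),\qquad \xi_i(w)=\big[1-2M_i(w)/\gamma\big]_+ .
$$

Minimizing $F_I$ over the unit ball is TopPush with the hinge loss and a norm constraint. It uses the positives in $I$ and *all* the negatives. We need two facts.

* **(F1)** At most a fraction $F_I(w)$ of $I$ is not at the top, because $M_i(w)\le0$ implies $\xi_i(w)\ge1$.
* **(F2)** $F_I$ is convex and $(4/\gamma)$-Lipschitz. The projected subgradient method [26] therefore minimizes it over the unit ball to accuracy $\delta$ in $O(1/(\gamma\delta)^2)$ steps, each of cost $O((m+n)d)$.

Lift the positives to unit vectors

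$$
\hat x_i=\tfrac1{\sqrt2}\Big(x_i^+,\,-1,\,\sqrt{1-\|x_i^+\|^2}\Big)\in\mathbb R^{d+2}.
$$

Given $s>0$ and $g\in\mathbb R^{d+2}$, the *cap* of $g$ is $I(g)=\{i:g^\top\hat x_i\ge\sqrt s\}$. Throughout, we write

$$
\kappa=\frac{\ln(1/p)}{\gamma}.
$$

**Proposition 2.** *Suppose $\mathrm{Opt}_\gamma\ge p$ with $0<p<1$, and let $g$ be a standard Gaussian vector. With probability at least $(pe^{-s}/28)^2\exp(-576\kappa^2/s)$,*

$$
|I(g)|\ge \frac{pe^{-s}}{28}\,m\qquad\text{and}\qquad \min_{\|w\|\le1}F_{I(g)}(w)\le\frac18 .
$$

The proof is in Section 4.2. Informally, with probability $e^{-\Theta(\mu^2)}$ the vector $g$ is displaced by $\mu$ toward the best ranker. A positive that misses the margin by $y$ is then less likely to enter the cap by a factor $e^{-\mu\sqrt s\,y}$, while its hinge loss is only linear in $y$. So $\mu\sqrt s\approx\kappa$ suffices.

Gaussian caps appear in Rothvoss's proof of Lovett's theorem on low-rank matrices [24]. A Gaussian direction that happens to correlate with a target halfspace is also used in [3]. Here the cap is passed to a convex program that keeps every negative. The cap therefore need not be free of outliers, and no union bound over the instances is required.

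### 3.2 A Ranking Algorithm with Linear Time Trials

> **Algorithm 1: CapPush**
>
> **Input:** $S$, $\gamma$, $p$, $s$.
>
> 1. Set $T=\lceil2400\,p^{-2}\exp(2s+576\kappa^2/s)\rceil$.
> 2. Repeat $T$ times: draw a standard Gaussian $g$, and if $I(g)\neq\varnothing$, minimize $F_{I(g)}$ over the unit ball to accuracy $1/8$.
> 3. Among the vectors found, return one with the largest $\mathrm{Top}(w)$ on the whole sample (or $0$ if none was found).

### 3.3 Accuracy and Computational Complexity

The results of this subsection are proved in Section 4.3.

**Theorem 1.** *If $\mathrm{Opt}_\gamma\ge p$ with $0<p<1$, then with probability at least $0.9$ CapPush returns $w$ with $\mathrm{Top}(w)\ge pe^{-s}/40$. Its running time is $O(T(m+n)d/\gamma^2)$.*

*In particular, if $p\le1/2$ and $1\le A\le1/\gamma$, the choice $s=A\ln(1/p)$ gives*

$$
\mathrm{Top}(w)\ge p^{A+7}\qquad\text{with}\qquad T=p^{-O(1/(A\gamma^2))}.
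$$

When $A$ is about $1/\gamma$, either $T$ is at most about $m$, or a single positive already makes up the promised fraction. This removes the exponential from the running time.

**Corollary 1.** *A randomized algorithm running in time $\mathrm{poly}(m,n,d,1/\gamma)$ returns, on every sample and with probability at least $0.9$, a vector $w$ with*

$$
\mathrm{Top}(w)\ge \mathrm{Opt}_\gamma^{\,70/\gamma}.
$$

If $1-\mathrm{Opt}_\gamma\ll\gamma$, the right side is $1-O((1-\mathrm{Opt}_\gamma)/\gamma)$, the usual guarantee for the hinge loss. Corollary 1 extends that guarantee to all values of $\mathrm{Opt}_\gamma$. Table 1 compares the methods.

| Method | Fraction guaranteed at the top | Time, up to polynomial factors |
|---|---|---|
| TopPush [22] | $0$ | $1$ |
| Exhaustive search in the style of [7, 11] | $\Omega(1)$ | $2^{\tilde O(1/\gamma^2)}$ |
| The same, or a single positive if $m$ is small | $2^{-\tilde O(1/\gamma^2)}$ | $1$ |
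| Theorem 1 | $2^{-O(A)}$ | $2^{O(1/(A\gamma^2))}$ |
| Corollary 1 | $2^{-O(1/\gamma)}$ | $1$ |

*Table 1: Guarantees for linear rankers when $\mathrm{Opt}_\gamma\ge1/2$.*

Repeated use of Corollary 1 separates the negatives from the positives by a polyhedron. This problem was studied in [14], with fewer facets but with running time exponential in $1/\gamma^2$.

**Corollary 2.** *Suppose there are $t$ unit vectors such that every positive has $M_i(w)\ge\gamma$ for one of them. In time $\mathrm{poly}(m,n,d,1/\gamma)$, with probability at least $0.9$, one can find at most $1+t^{70/\gamma}\ln m$ vectors such that every positive is at the top for one of them.*

### 3.4 Optimality

The randomized Exponential Time Hypothesis (ETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $2^{cN}$. Let $|S|$ denote the bit length of a rational sample.

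**Theorem 2.** *Assume randomized ETH. Fix constants $\alpha\in[0,1)$, $\beta\ge0$, $C\ge1$ and $\varepsilon>0$, and put*

$$
p=2^{-\gamma^{-\beta}},\qquad A=C\gamma^{-\alpha}.
$$

*No randomized algorithm running in time*

$$
\mathrm{poly}(|S|,1/\gamma)\cdot p^{-\gamma^{\varepsilon}/(A\gamma^2)}
$$

*can, given $\gamma$ and a sample with $\mathrm{Opt}_\gamma\ge p$, return $w$ with $\mathrm{Top}(w)\ge p^A$ with probability at least $2/3$. This holds even if $d\le\gamma^{-2-\beta}$.*

Thus the exponent $1/(A\gamma^2)$ in Theorem 1 cannot be lowered by any power of $1/\gamma$. Taking $\alpha$ close to $1$ shows that the exponent in Corollary 1 cannot be replaced by $\gamma^{-1+\varepsilon}$. Both statements hold at $p=1/2$ (take $\beta=0$) and for exponentially small $p$. The bound on $d$ also shows that polynomial time cannot guarantee a fraction $2^{-d^{1/2-\varepsilon}}$ when half of the positives can be put at the top.

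The proof starts from a standard consequence of sparsification [17], quasi-linear PCPs [8, 12] and degree reduction [27].

**Fact 1.** *There are constants $c_0>0$ and $\Delta$ with the following property. Consider 3CNF formulas on $N$ variables in which every variable occurs in at least one and at most $\Delta$ clauses. Call such a formula* far *if every assignment violates at least a fraction $c_0$ of its clauses. Under randomized ETH, for every $c>0$, no bounded-error algorithm distinguishes satisfiable formulas from far ones in time $2^{N^{1-c}}$.*

The main step turns this constant gap into a polynomial gap for hitting sets, where a hitting set of a hypergraph is a vertex set meeting every edge. To match Theorem 1, the solution must have size nearly linear in $N$, and the gap must be nearly as large as the edge size.

**Theorem 3.** *There are $k\in[N,N^{1+o(1)}]$ and $\rho=N^{-o(1)}\le1$, depending only on $N$, and a randomized reduction with the following properties. It takes a formula as in Fact 1 and an integer $4\le Q\le N$. In time $2^{QN^{o(1)}}$ it outputs a hypergraph on $kQ$ vertices whose edges have size at most $u=QN^{o(1)}$, such that:*

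1. *if the formula is satisfiable, there is a hitting set of size $k$;*
2. *if the formula is far, then with probability $1-o(1)$ every hitting set has size at least $\rho kQ$.*

Theorem 3 is proved in Section 4.4, and Theorem 2 in Section 4.5. Several ingredients have precedents. Decoding a tensor code from its values on a small random grid is due to Gopalan, Guruswami and Raghavendra [13]. Treating those values as a commitment that is opened at random clauses follows Kilian [20] and Bitansky, Kalai and Paneth [9]. Soundness against lists of labels was studied in [5, 15], and Lin and Zheng [23] use list-recoverable codes in a hardness proof for set cover.

## 4 Proofs and Technical Details

### 4.1 Proof of Proposition 1

Take $d=1$ and a single negative at $0$. Take $1/\gamma$ positives at $\gamma$ and one positive at $-1$. The vector $w=1$ shows that $\mathrm{Opt}_\gamma\ge1/(1+\gamma)\ge1-\gamma$. For every $w$, the numbers $M_i(w)$ have mean zero. By Jensen's inequality, the objective in (1) is at least $\lambda w^2/2+\ell(0)$, and it equals $\ell(0)$ at $w=0$. ∎

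### 4.2 Proof of Proposition 2

Let $w^*$ attain $\mathrm{Opt}_\gamma$, and abbreviate $M_i=M_i(w^*)$ and $\xi_i=\xi_i(w^*)$. Put

$$
\hat w=\sqrt2\,\big(w^*,\ \theta(w^*)+\gamma,\ 0\big).
$$

Some positive has score at least $\theta(w^*)+\gamma$, so $|\theta(w^*)+\gamma|\le1$. Hence $\|\hat w\|^2\le4$. Also, $\hat w^\top\hat x_i=M_i-\gamma$.

Let $\mu=12\kappa/\sqrt s$. Write $P_0$ for the standard Gaussian law of $g$, and $P_1$ for the same law shifted by $\mu\hat w$. Let $\bar\Phi$ be the standard Gaussian tail function and $\pi_0=\bar\Phi(\sqrt s)$. Integrating the density over $[\sqrt s,\sqrt s+1]$ gives

$$
\pi_0\ge e^{-s-1}/\sqrt{2\pi}\ge e^{-s}/7 .
$$

Under $P_1$, index $i$ enters the cap with probability

$$
\pi_i=\bar\Phi\big(\sqrt s+\mu(\gamma-M_i)\big).
$$

At least $pm$ indices have $M_i\ge\gamma$. For these, $\pi_i\ge\pi_0$ and $\xi_i=0$.

Now consider an index with $\xi_i>0$, and write $M_i=\gamma/2-y$ with $y>0$, so that $\xi_i=2y/\gamma$. We use $\bar\Phi(a+x)\le e^{-ax}\bar\Phi(a)$ for $a,x\ge0$, and $ye^{-cy}\le1/(ec)$ for $c>0$. Since $\mu\sqrt s=12\kappa$,

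$$
\pi_i\xi_i\le\pi_0\,e^{-6\kappa\gamma}\,\frac{2y}{\gamma}\,e^{-12\kappa y}
\le\frac{\pi_0\,p^6}{6e\ln(1/p)} .
$$

There are at most $(1-p)m\le m\ln(1/p)$ such indices. Therefore $\frac1m\sum_i\pi_i\xi_i\le p\pi_0/16$.

Define

$$
Z(g)=\frac1m\sum_{i\in I(g)}(1-8\xi_i).
$$

The preceding bounds give $\mathbb E_{P_1}Z\ge p\pi_0/2$. Since $Z\le1$, the event $\mathcal E=\{Z\ge p\pi_0/4\}$ has $P_1(\mathcal E)\ge p\pi_0/4$. On $\mathcal E$ we have $|I(g)|\ge mZ\ge mpe^{-s}/28$. We also have $F_{I(g)}(w^*)\le1/8$, because $Z>0$.

Finally, the Cauchy–Schwarz inequality gives

$$
P_1(\mathcal E)^2\le P_0(\mathcal E)\ \mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2
=P_0(\mathcal E)\,e^{\mu^2\|\hat w\|^2}
\le P_0(\mathcal E)\,e^{576\kappa^2/s}.
$$

Rearranging proves the proposition. ∎

### 4.3 Proofs of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** Since $2400>3\cdot28^2$, the event of Proposition 2 occurs in some trial with probability at least $1-e^{-3}>0.9$. That trial finds $w$ with $F_{I(g)}(w)\le1/4$. By (F1),

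$$
\mathrm{Top}(w)\ge\frac34\cdot\frac{pe^{-s}}{28}\ge\frac{pe^{-s}}{40}.
$$

The running time follows from (F2).

For $s=A\ln(1/p)$ and $p\le1/2$, we have $p^{A+1}/40\ge p^{A+7}$ and $T=O\big(p^{-2-2A-576/(A\gamma^2)}\big)$. The bound on $T$ follows from $1\le A\le1/(A\gamma^2)$. ∎

**Proof of Corollary 1.** Run the following three procedures and return the best vector found.

* (i) Minimize $F_{\{1,\dots,m\}}$ to accuracy $1/(2m)$.
* (ii) Minimize $F_{\{i\}}$ to accuracy $1/8$ for every $i$.
* (iii) For every $p\in\{1/m,\dots,(m-1)/m\}$ with $e^{70\kappa}\le m$, run CapPush with $s=17\kappa$.

In (iii), $\ln(1/p)\le\kappa$ and $576/17<34$, so $T=O(e^{70\kappa})=O(m)$. The total time is therefore polynomial.

Now let $p=\mathrm{Opt}_\gamma$, which we may assume is positive. We must show that $\mathrm{Top}(w)\ge e^{-70\kappa}$.

Suppose first that $\kappa\le1/12$. On the unit ball $\xi_i\le5/\gamma$, so the minimum in (i) is at most $5(1-p)/\gamma\le5\kappa$. If $p=1$, then (F1) gives $\mathrm{Top}(w)\ge1-1/(2m)$, and hence $\mathrm{Top}(w)=1$. Otherwise $\kappa\ge1/m$, and (F1) gives $\mathrm{Top}(w)\ge1-6\kappa\ge e^{-12\kappa}$.

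If $m<e^{70\kappa}$, procedure (ii) puts at least one positive at the top, which suffices.

In the remaining case, procedure (iii) gives $\mathrm{Top}(w)\ge e^{-18\kappa}/40$ with probability at least $0.9$. This is at least $e^{-70\kappa}$, because $e^{52\kappa}\ge e^{52/12}>40$. ∎

**Proof of Corollary 2.** Every nonempty subset of the positives has $\mathrm{Opt}_\gamma\ge1/t$. Apply Corollary 1, taking the best of $O(\log m)$ runs, then delete the positives put at the top and repeat. Each round deletes at least one positive, and at least a fraction $t^{-70/\gamma}$ of those remaining. So there are at most $\min\{m,\,1+t^{70/\gamma}\ln m\}$ rounds. ∎

### 4.4 Proof of Theorem 3

We take $N$ sufficiently large throughout.

**Lines and labels.** Put $r=\lceil\sqrt{\log_2N}\rceil$ and $a=\lceil N^{1/r}\rceil$. Let $\mathbb F$ be a field whose size $q$ is a power of two with $2a\le q<4a$. Fix $\mathbb F_0\subset\mathbb F$ of size $a$, and identify the variables of the formula with distinct points of $\mathbb F_0^{\,r}$.

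A *line* is an axis-parallel line in $\mathbb F^r$, and there are $K=rq^{r-1}$ lines. A *label* is a univariate polynomial over $\mathbb F$ of degree less than $a$. We regard a label on a line as a function of the line's free coordinate. There are $2^b$ labels, where $b=a\log_2q$. Set

$$
h=\lceil4\log_2N\rceil,\qquad
J=\Big\lceil\frac{h^r\ln q+3}{c_0}\Big\rceil,\qquad
W=3Jrh^{r-1},\qquad
B=\frac{N}{6\Delta Jah^r}.
$$

The numbers $a,q,b,h^r,J,W$ are all $N^{o(1)}$. Moreover $B=N^{1-o(1)}$ and $N/a\le K\le r8^rN=N^{1+o(1)}$.

A *window* is a set of at most $W$ lines. A labeling of the lines of a window is *valid* if:

* **(V1)** the labels of any two intersecting lines agree at their common point;
* **(V2)** every clause whose variables all lie on lines of the window is satisfied by the values there, where nonzero means true.

A satisfying assignment extends to a polynomial on $\mathbb F^r$ with all individual degrees less than $a$. Its restrictions to lines give a valid labeling of every window. The next lemma is a converse that allows up to $N$ labels on each line.

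**Lemma 1.** *Let the formula be far. Suppose at most $B$ lines are declared heavy, and every other line, called light, has a list of at most $N$ labels. Then some window consisting of light lines has no valid labeling from the lists.*

**Proof.** Independently for $l=1,\dots,r$, let $Y_l\subseteq\mathbb F$ consist of $h$ independent uniform draws. For $v\in\mathbb F^r$ and $0\le l\le r$, define the grid

$$
\Gamma_l(v)=\{v_1\}\times\dots\times\{v_l\}\times Y_{l+1}\times\dots\times Y_r .
$$

Thus $\Gamma_0$ does not depend on $v$, and $\Gamma_r(v)=\{v\}$.

For $l\ge1$, let $\mathcal L_l(v)$ be the set of lines in direction $l$ through the points of $\Gamma_l(v)$. There are at most $h^{r-1}$ of them, and they cover $\Gamma_{l-1}(v)$. Each contains exactly one point of $\Gamma_l(v)$, and meets $\Gamma_{l-1}(v)$ in the points whose $l$-th coordinate lies in $Y_l$.

*Decoding.* Given a function $\chi:\Gamma_0\to\mathbb F$ and a variable $v$, we define functions $\chi_l:\Gamma_l(v)\to\mathbb F$, starting from $\chi_0=\chi$. On each line of $\mathcal L_l(v)$, take the first label in its list that agrees with $\chi_{l-1}$ on the line's points in $\Gamma_{l-1}(v)$. Evaluate this label at $v_l$ to obtain the value of $\chi_l$ at the line's point in $\Gamma_l(v)$. If the line is heavy or no label agrees, use $0$.

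Put $z_\chi(v)=\chi_r(v)$. This defines an assignment $z_\chi$ to all variables, depending only on $\chi$, the sets $Y_l$ and the lists. There are at most $q^{h^r}$ such assignments.

*Choice of the window.* Draw $J$ clauses uniformly, independently of each other and of the sets $Y_l$. Let $\mathcal W$ be the union of the sets $\mathcal L_l(v)$ over all $l$ and all variables $v$ of these clauses. Then $|\mathcal W|\le W$. Consider three events.

* **(E1)** *For every $l$ and every light line in direction $l$, distinct labels in its list differ somewhere on $Y_l$.* Two distinct labels agree on fewer than $a\le q/2$ field elements. So (E1) fails with probability at most $KN^22^{-h}=o(1)$.

* **(E2)** *Every $z_\chi$ violates one of the drawn clauses.* Condition on the sets $Y_l$. Since the formula is far, (E2) fails with probability at most $q^{h^r}(1-c_0)^J\le e^{-3}$.

* **(E3)** *$\mathcal W$ contains no heavy line.* Fix a line in direction $l$. It belongs to $\mathcal W$ only if its first $l-1$ coordinates are those of a variable in a drawn clause, and its last $r-l$ coordinates lie in $Y_{l+1},\dots,Y_r$. At most $a^{r-l+1}$ variables have the required first coordinates. There are at least $N/3$ clauses, so a uniform clause contains a given variable with probability at most $3\Delta/N$. The line is therefore in $\mathcal W$ with probability at most
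$$
J\,a^{r-l+1}\,\frac{3\Delta}N\Big(\frac hq\Big)^{r-l}\le\frac{3\Delta Jah^r}{N}=\frac1{2B}.
$$
So (E3) fails with probability at most $1/2$.

The failure probabilities sum to less than one. Fix an outcome in which all three events hold.

*Conclusion.* Suppose $\mathcal W$ has a valid labeling from the lists. By (V1), it defines a function $f$ on the union of the lines of $\mathcal W$, which contains $\Gamma_0$. Take $\chi=f|_{\Gamma_0}$, and let $v$ be a variable of a drawn clause.

We claim that $\chi_l=f|_{\Gamma_l(v)}$ for every $l$. Assume this for $l-1$. On each line of $\mathcal L_l(v)$, the label used by the labeling agrees with $\chi_{l-1}$, and by (E1) no other label in the list does. The decoder therefore selects it, which proves the claim for $l$.

Hence $z_\chi(v)=f(v)$ for all variables of the drawn clauses. By (V2), $z_\chi$ satisfies all these clauses, contradicting (E2). ∎

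We next encode labels so that a sparse set of vertices gives short lists. For every label $\phi$, independently form a set $\mathrm{enc}(\phi)\subset[b]\times[Q]$ by choosing one uniform element from each of the $b$ rows.

**Lemma 2.** *With probability at least $1-2^{-b}$, every $H\subseteq[b]\times[Q]$ with $|H|\le bQ/8$ contains $\mathrm{enc}(\phi)$ for at most $Q$ labels $\phi$.*

**Proof.** For fixed $H$ and $\phi$, the probability that $\mathrm{enc}(\phi)\subseteq H$ is the product of the row densities of $H$. By the AM–GM inequality it is at most $8^{-b}$. A union bound over $H$ and over sets of $Q+1$ labels bounds the failure probability by $2^{bQ}\,2^{b(Q+1)}\,8^{-b(Q+1)}\le2^{-b}$. ∎

**The hypergraph.** The vertex set is $U=\{\text{lines}\}\times[b]\times[Q]$. Put

$$
k=Kb,\qquad u=WbQ,\qquad \rho=\frac B{8K}.
$$

These have the sizes claimed in Theorem 3, and $|U|=kQ$.

The *code* of a labeling is the union of the sets $\{L\}\times\mathrm{enc}(\phi)$ over its lines $L$ and their labels $\phi$. For each window $\mathcal W$, let $U_{\mathcal W}=\mathcal W\times[b]\times[Q]$. Declare $E\subseteq U_{\mathcal W}$ to be an edge if it meets the code of every valid labeling of $\mathcal W$.

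Every edge has size at most $u$. There are at most $(K+1)^W$ windows, each with at most $2^u$ subsets and $2^{bW}$ labelings. So the edges can be listed in time $2^{QN^{o(1)}}$.

If the formula is satisfiable, label all lines using the polynomial extension of a satisfying assignment. The code of this labeling has size $k$ and meets every edge.

Now let the formula be far, assume the conclusion of Lemma 2, and let $H$ be a hitting set. Call a line $L$ heavy if $H$ contains more than $bQ/8$ of its vertices. Give each light line $L$ the list of labels $\phi$ with $\{L\}\times\mathrm{enc}(\phi)\subseteq H$. Each list has at most $Q\le N$ members.

For every window $\mathcal W$, the set $U_{\mathcal W}\setminus H$ is not an edge, since $H$ misses it. So some valid labeling of $\mathcal W$ has its code inside $H$. If all lines of $\mathcal W$ are light, this labeling comes from the lists. By Lemma 1, there must be more than $B$ heavy lines. Hence $|H|\ge BbQ/8=\rho kQ$. ∎

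### 4.5 Proof of Theorem 2

We first turn a hypergraph into a ranking sample.

**Lemma 3.** *Consider a hypergraph on a set $U$ of $kQ$ vertices, with $Q\ge4$ and edges of size at most $u$. Let $0<\rho\le1$, and let $\sigma$ be an integer with $1\le\sigma\le k$ and $\sigma+u\le\rho|U|/2$. Put*

$$
\nu=\lceil\sigma/u\rceil,\qquad
\tau=\frac{\rho\sigma}{4u},\qquad
\Lambda=2\lceil\sqrt{\nu u}\,\rceil,\qquad
R=\lceil\sqrt k\,\rceil .
$$

*In time $|U|^{O(\sigma+u)}$ one can construct a sample in dimension $|U|+1$ such that:*

1. *if there is a hitting set of size $k$, then $\mathrm{Opt}_\gamma\ge e^{-4\sigma/Q}$ for every $\gamma\le\tau/(4\Lambda R)$;*
2. *if every hitting set has size at least $\rho|U|$, then $\mathrm{Top}(w)\le e^{-\rho\sigma/16}$ for every $w$.*

**Proof.** Write $\mathbf 1_X\in\mathbb R^U$ for the indicator of $X$. The sample has three kinds of instances:

* a positive $\frac1{2\Lambda}(\tau/R,\,-\mathbf 1_X)$ for every $X\subseteq U$ with $|X|=\sigma$;
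* a negative $\frac1\Lambda(0,\,-\mathbf 1_X)$ for every $X\subseteq U$ with $|X|\le\sigma$, including $X=\varnothing$;
* a negative $\frac1\Lambda(\nu/R,\,-\mathbf 1_{E_1\cup\dots\cup E_\nu})$ for every sequence of $\nu$ pairwise disjoint edges.

We have $\tau\le\nu\le k\le R^2$ and $\sigma\le\nu u\le\sigma+u$. Before scaling, each vector therefore has squared norm at most $\nu+\nu u\le\Lambda^2$. So all instances lie in the unit ball, and the time bound is immediate.

*Part 1.* Let $H^*$ be a hitting set of size $k$, and take $w=(R,\mathbf 1_{H^*})/(2R)$, which has norm at most one. Any $\nu$ disjoint edges contain at least $\nu$ vertices of $H^*$, so no negative has a positive score. A positive with $X\cap H^*=\varnothing$ has score $\tau/(4\Lambda R)$. Since $\sigma\le|U|/2$ and $Q\ge4$, the fraction of such positives is

$$
\prod_{i=0}^{\sigma-1}\Big(1-\frac k{|U|-i}\Big)\ge\Big(1-\frac2Q\Big)^\sigma\ge e^{-4\sigma/Q}.
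$$

*Part 2.* Write $w=(Ry_0,y)$, let $y(X)=\sum_{i\in X}y_i$, and let $y^+$ be the positive part of $y$. Put $t=\Lambda\theta(w)$ and $V=y_0-t/\nu$. The origin is a negative instance, so $t\ge0$. The two kinds of negatives give

$$
-y(X)\le t\qquad\text{whenever }|X|\le\sigma, \tag{2}
$$

$$
y(E_1)+\dots+y(E_\nu)\ge\nu V\qquad\text{for pairwise disjoint edges.} \tag{3}
$$

Suppose the positive indexed by $X$ is at the top. Then $y(X)<\tau y_0-2t$. Applying (2) to the elements of $X$ on which $y$ is negative, and using $\tau\le\nu$, we obtain

$$
0\le y^+(X)<\tau y_0-t\le\tau V. \tag{4}
$$

If $V\le0$, no positive is at the top. So assume $V>0$, and let $H=\{i\in U:y_i\ge V/u\}$.

An edge $E$ that misses $H$ has $y(E)<V$. By (3), no $\nu$ pairwise disjoint edges all miss $H$. Greedily select disjoint edges that miss $H$ until none remains. Fewer than $\nu$ are selected, and their union together with $H$ is a hitting set. Hence

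$$
|H|\ge\rho|U|-\nu u\ge\rho|U|/2 .
$$

By (4), a positive at the top has $|X\cap H|<\tau u=\rho\sigma/4$. For a uniform $X$ of size $\sigma$, the mean of $|X\cap H|$ is at least $\rho\sigma/2$. The Chernoff bound holds for sampling without replacement [16]. It shows that $|X\cap H|$ falls below half its mean with probability at most $e^{-\rho\sigma/16}$. ∎

**Proof of Theorem 2.** Suppose such an algorithm exists. Decreasing $\varepsilon$ only increases the time allowed, so assume $\varepsilon<1-\alpha$. Put

$$
\omega=2-\alpha+\beta-\varepsilon/2 ,
$$

and note that $\omega>\alpha+\beta$. Given a formula as in Fact 1 with $N$ large, set $G=\lceil N^{1/\omega}\rceil$ and $\gamma=1/G$. Then $p=2^{-G^\beta}$ and $A=CG^\alpha$.

Apply Theorem 3 and then Lemma 3, with

$$
Q=\lceil192A/\rho\rceil,\qquad \sigma=\lfloor G^\beta Q/6\rfloor .
$$

The parameters have the following sizes:

$$
N,\,k=G^{\omega+o(1)},\qquad Q,\,u=G^{\alpha+o(1)},\qquad \sigma,\,\nu u=G^{\alpha+\beta+o(1)},\qquad \tau=G^{\beta+o(1)}.
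$$

Since $\alpha+\beta<\omega$, the conditions $4\le Q\le N$, $1\le\sigma\le k$ and $\sigma+u\le\rho kQ/2$ all hold. For the same reason, the sample is constructed in time $2^{N^{1-\Omega(1)}}$. Its dimension is $G^{\omega+\alpha+o(1)}\le G^{2+\beta}$.

Suppose the formula is satisfiable. The margin provided by Lemma 3 is

$$
\frac{\tau}{4\Lambda R}=G^{\,\beta-(\alpha+\beta)/2-\omega/2+o(1)}=G^{-1+\varepsilon/4+o(1)}\ge\gamma .
$$

Therefore $\mathrm{Opt}_\gamma\ge e^{-2G^\beta/3}\ge p$.

Suppose the formula is far. Since $\sigma\ge G^\beta Q/12$, with probability $1-o(1)$ every $w$ satisfies

$$
\mathrm{Top}(w)\le e^{-\rho G^\beta Q/192}\le e^{-AG^\beta}<p^A .
$$

Run the algorithm for its allowed time, and accept if it returns $w$ with $\mathrm{Top}(w)\ge p^A$. This distinguishes satisfiable formulas from far ones with bounded error. The total time is

$$
2^{N^{1-\Omega(1)}}\cdot2^{G^{\,2-\alpha+\beta-\varepsilon}}=2^{N^{1-\Omega(1)}},
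$$

because $2-\alpha+\beta-\varepsilon<\omega$. This contradicts Fact 1. ∎

## 5 Conclusion and Future Work

We have studied positives at the top directly, with no assumption on the outlying positives. Applied to random caps, TopPush achieves a fraction $p^{O(A)}$ in $p^{-O(1/(A\gamma^2))}$ linear-time trials, and a fraction $p^{O(1/\gamma)}$ in polynomial time. Under randomized ETH, no method that outputs a linear ranker improves this trade-off by a power of $1/\gamma$ in the exponent. These are worst-case results, and we have neither tuned the constants nor run experiments.

Three questions remain. First, Theorem 2 concerns $p\le1/2$, and we have not shown that the trade-off is tight when $1-p$ is a power of $\gamma$. Second, removing the factor $\gamma^\varepsilon$ would call for a linear-size version of Theorem 3. Third, the lower bound does not apply to nonlinear rankers, for which polynomial approximation [19, 21] offers a different route.

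## References

[1] L. Adam, V. Mácha, V. Šmídl, T. Pevný. General framework for binary classification on top samples. *Optimization Methods and Software*, 2022.

[2] S. Agarwal. The Infinite Push: a new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. *SDM*, 2011.

[3] J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[4] E. Amaldi, V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 1995.

[5] L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

[6] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

[7] S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.

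[8] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 2008.

[9] N. Bitansky, Y. T. Kalai, O. Paneth. Multi-collision resistance: a paradigm for keyless hash functions. *STOC*, 2018.

[10] S. Boyd, C. Cortes, M. Mohri, A. Radovanovic. Accuracy at the top. *NIPS*, 2012.

[11] I. Diakonikolas, D. M. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

[12] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[13] P. Gopalan, V. Guruswami, P. Raghavendra. List decoding tensor products and interleaved codes. *SIAM Journal on Computing*, 2011.

[14] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch. Learning convex polytopes with margin. *NeurIPS*, 2018.

[15] V. Guruswami, X. Ren, S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *CCC*, 2024.

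[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[18] A. T. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 2012.

[19] V. Kanade, J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

[20] J. Kilian. A note on efficient zero-knowledge proofs and arguments. *STOC*, 1992.

[21] A. R. Klivans, R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

[22] N. Li, R. Jin, Z.-H. Zhou. Top rank optimization in linear time. *NIPS*, 2014. arXiv:1410.1462.

[23] B. Lin, X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.

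[24] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366, 2014.

[25] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). *SODA*, 2020.

[26] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[27] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

[28] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[29] C. Rudin. The P-Norm Push: a simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, 2009.
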